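\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\Delta}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\NI}{\mathcal{N}}
\newcommand{\I}{\mathfrak{A}}
\newcommand{\J}{\mathfrak{B}}
\newcommand{\K}{\mathfrak{C}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Ev}{\mathit{Ev}}
\newcommand{\dep}{\propto}
\newcommand{\rul}{\leftarrow}
\newcommand{\seq}[1]{\langle #1\rangle}

\begin{document}

\title{A Direct Proof of the Confluence of Natural Inductions\\ in Iterated Inductive Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
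\maketitle

\begin{abstract}
The rules of an inductive definition can be applied in many orders. Denecker, Bogaerts and Vennekens proved that, for an iterated inductive definition, terminal induction processes that respect the induction order exist and share one limit. This limit does not depend on the induction order, and it is the safely defined structure. Their proof passes through a general confluence theorem, obtained by induction over a transfinite matrix of structures. We give a self-contained proof of the full statement that needs neither the general theorem nor the matrix. It rests on one observation: an atom derived along the induction order is safely derivable from \emph{every} set between the current stage and the limit. Confluence then reduces to two short inclusions.
\end{abstract}

\section{Introduction}

This paper is about the reason why an iterated inductive definition defines a single set. A small example shows that there is something to prove.

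\begin{definition}\label{def:even}
Evenness is defined by induction on the natural numbers:
\begin{itemize}
\item $\Ev(0)$ holds;
\item $\Ev(n+1)$ holds if $\Ev(n)$ does not.
\end{itemize}
\end{definition}

In the empty set, every instance of these rules is applicable, including the one that yields $\Ev(1)$. The induction order excludes this step by making us deal with $\Ev(0)$ first. In general, though, an induction order leaves many choices open, and the same rules fit many orders. None of these choices should affect the result.

\citet{DBV17} proved that none does, for a class of \emph{iterated inductive definitions} that contains the monotone definitions and the definitions over a well-founded order. They also described the result without reference to any order. Call a derivation \emph{safe} if the derived fact remains derivable however the rules are applied afterwards. The defined set is then the one obtained by making safe derivations for as long as possible. Together, these statements form their main theorem (Theorem~5.7 of their paper), restated below as Theorem~\ref{thm:main}.

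The central step of their proof compares two safe processes $\seq{\I_i}$ and $\seq{\J_j}$ through the matrix of all unions $\I_i\cup\J_j$. Safety gives information only about sets that can be reached by applying rules. To justify a step in a row of the matrix, one must therefore know that a column is an induction process, and conversely. This circle is broken by an induction over pairs of ordinals.

For iterated definitions the circle need not arise. Suppose that a process respects the induction order and has limit $\M$. We show that a fact it derives from $\I_i$ is safely derivable from every set between $\I_i$ and $\M$, \emph{whether or not that set can be reached}. So the process can be replayed on top of any subset of $\M$. If $\M$ is closed under the rules, it follows that a safe process can neither leave $\M$ nor get stuck inside it.

The next section places this argument among earlier work. Section~\ref{sec:formal} gives the definitions, Sections~\ref{sec:safe} and~\ref{sec:main} give the proof, and Section~\ref{sec:other} draws some consequences.

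\section{Related work and scope}

\subsection{Related work}

That the result of a layered construction is independent of the layering is a classical theme in the theory of stratified and locally stratified logic programs \citep{ABW88,P88}. The semantic framework used here goes back to \citet{DV14}. Their order-free construction is a three-valued one, ultimate well-founded induction, and the confluence of well-founded inductions is a theorem of approximation fixpoint theory \citep{DV07}. \citet{DBV17} use two-valued safe inductions instead and prove them confluent for arbitrary rule sets. \citet{BVD17,BVD18} extend safe inductions to lattice operators. Each of these approaches relies on a confluence theorem for a larger class of processes. The proof below uses no such theorem, and no other result from the literature.

Several of its ingredients are borrowed. The existence argument is that of Proposition~5.1 of \citet{DBV17}. The fact that a saturated lower part of a structure never changes is their Proposition~5.4, and the sequence of unions in Section~\ref{sec:main} has the form of one row of their matrix. Lemma~\ref{lem:exit} is the usual argument that a monotone induction stays inside every closed set. Derivability from all sets in an interval is the idea behind ultimate approximation \citep{DMT04}. Asking whether a set can be rebuilt from each of its subsets is the idea behind grounded fixpoints \citep{BVD15}.

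\subsection{What is simplified}

The contribution is to state safety for a whole interval (Proposition~\ref{prop:interval}) and to deduce confluence directly from it. This proposition takes the place of Propositions~5.4 and~5.5 of \citet{DBV17} and is no harder to prove. It makes all three results of their Section~4 unnecessary: the growth of the set of safely derivable atoms (Proposition~4.6), the induction over pairs of ordinals (Proposition~4.7), and general confluence (Theorem~4.9).

The last of these also covers rule sets that are not iterated definitions. Such rule sets lie outside the main theorem, and we do not reprove confluence for them. For iterated definitions we prove everything, including that the safely defined structure is well defined.

\section{Definitions and their natural inductions}\label{sec:formal}

All notions defined in this paper are those of \citet{DBV17}.

\subsection{Preliminaries}

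Fix a \emph{definition} $\D$, that is, a set of rules $\forall\bar x\,(P(\bar t)\rul\varphi)$ with first-order bodies. The predicates in the heads are the \emph{defined} ones. Fix also a \emph{context} $\OO$, a structure interpreting the other symbols. Let $\At$ be the set of \emph{atoms} $P(\bar a)$, with $P$ defined and $\bar a$ a tuple from the domain of $\OO$. From now on, a \emph{structure} is a subset of $\At$, read as an interpretation of the defined predicates.

An atom $A$ is \emph{derivable} from $\I$, written $\I\vdash A$, if some rule instance with head $A$ has a body that is true in $\OO$ expanded with $\I$. A structure is \emph{saturated} if it contains every atom derivable from it. Syntax plays no further role: the proofs work for any relation $\vdash$ between subsets and elements of a set $\At$, of any cardinality.

\subsection{The induction process}

\begin{definition}
A \emph{natural induction from} $\I$ is an ordinal-indexed, $\subseteq$-increasing sequence of structures $\NI=\seq{\I_\alpha}_{\alpha\le\beta}$ such that:
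\begin{itemize}
\item $\I_0=\I$;
\item $\I_i\vdash A$ for all $i<\beta$ and $A\in\I_{i+1}\setminus\I_i$; such an $A$ is \emph{derived at stage} $i$;
\item $\I_\lambda=\bigcup_{\alpha<\lambda}\I_\alpha$ for all limit ordinals $\lambda\le\beta$.
\end{itemize}
Its \emph{limit} is $\lim\NI=\I_\beta$. It is \emph{terminal} if its limit is saturated. When no starting point is mentioned, it is $\emptyset$.
\end{definition}

\begin{lemma}[First exit]\label{lem:exit}
Let $\NI=\seq{\I_\alpha}_{\alpha\le\beta}$ be a natural induction from a subset of $S$. If $\lim\NI\not\subseteq S$, then $\NI$ derives some $A\notin S$ at a stage $i$ with $\I_i\subseteq S$.
\end{lemma}

\begin{proof}
The least $\alpha$ with $\I_\alpha\not\subseteq S$ is neither $0$ nor a limit ordinal. Write $\alpha=i+1$ and take $A\in\I_{i+1}\setminus S$.
\end{proof}

\subsection{Iterated inductive definitions}

Given a binary relation $\dep$ on $\At$, write $B\prec A$ if $B\dep A$ and not $A\dep B$. Let $\I|_{\dep A}=\{B\in\I\mid B\dep A\}$, and define $\I|_{\prec A}$ likewise.

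\begin{definition}
The relation $\dep$ \emph{monotonically orders} $\D$ in $\OO$ if $\dep$ is transitive, $\prec$ is well-founded, and for all $A$, $\I$ and $\J$:
\begin{equation}\label{eq:md}
\text{if } \I|_{\prec A}=\J|_{\prec A},\quad \I|_{\dep A}\subseteq\J|_{\dep A}\quad\text{and}\quad \I\vdash A,\quad\text{then } \J\vdash A. \tag{MD}
\end{equation}
If such a relation exists, $\D$ is an \emph{iterated inductive definition} in $\OO$.
\end{definition}

Monotone definitions are the case where $\dep$ is $\At\times\At$. Definitions over a well-founded order are the case where $\dep$ equals $\prec$.

\begin{definition}
A natural induction $\seq{\I_\alpha}_{\alpha\le\beta}$ \emph{respects} $\dep$ if, whenever it derives $A$ at stage $i$, every $B\prec A$ with $\I_i\vdash B$ belongs to $\I_i$.
\end{definition}

\section{Safety between a stage and the limit}\label{sec:safe}

\begin{definition}
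An atom $A$ is \emph{safely derivable} from $\I$ if it is derivable from $\I$ and from the limit of every natural induction from $\I$. A natural induction $\seq{\I_\alpha}_{\alpha\le\beta}$, from any structure, is \emph{safe} if each atom derived at a stage $i$ is safely derivable from $\I_i$. It is \emph{safe-terminal} if, in addition, $\I_\beta$ contains every atom safely derivable from $\I_\beta$.
\end{definition}

These notions do not mention an induction order. The next proposition connects them with one, and it is the only place where transitivity and \eqref{eq:md} are used.

\begin{proposition}\label{prop:interval}
Let $\dep$ monotonically order $\D$ in $\OO$, and let $\NI=\seq{\I_\alpha}_{\alpha\le\beta}$ be a natural induction that respects $\dep$. If $\NI$ derives $A$ at stage $i$, then $A$ is safely derivable from every $\J$ with $\I_i\subseteq\J\subseteq\lim\NI$.
\end{proposition}

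\begin{proof}
Put $S=\I_i\cup\{B\in\At\mid B\not\prec A\}$. Any $\K$ with $\I_i\subseteq\K\subseteq S$ agrees with $\I_i$ on $\{B\mid B\prec A\}$, and therefore has two properties.
\begin{enumerate}
\item[(a)] \emph{$A$ is derivable from $\K$.} This follows from $\I_i\vdash A$ by \eqref{eq:md}.
\item[(b)] \emph{Every $B$ derivable from $\K$ lies in $S$.} We may assume $B\prec A$. Each $C\dep B$ then satisfies $C\prec A$: transitivity gives $C\dep A$, and $A\dep C$ would give $A\dep B$. Hence $\K|_{\dep B}=\I_i|_{\dep B}$, and \eqref{eq:md} yields $\I_i\vdash B$. Since $\NI$ respects $\dep$, we get $B\in\I_i\subseteq S$.
\end{enumerate}
By (b) and Lemma~\ref{lem:exit}, a natural induction that starts between $\I_i$ and $S$ also ends there. Applied to the part of $\NI$ from stage $i$ onwards, this gives $\lim\NI\subseteq S$. Thus $\J$ lies between $\I_i$ and $S$, and so does the limit of every natural induction from $\J$. By (a), $A$ is derivable from all these structures.
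\end{proof}

\begin{example}
For Definition~\ref{def:even} with the usual order, take the induction that derives $\Ev(0),\Ev(2),\Ev(4),\dots$ in turn. No induction that respects the order passes through $\J=\{\Ev(0),\Ev(6)\}$. Still, the proposition shows that $\Ev(2)$ is safely derivable from $\J$. A natural induction from $\J$ may add a wrong atom such as $\Ev(3)$, but it cannot add $\Ev(1)$.
\end{example}

\section{Existence and confluence}\label{sec:main}

\begin{theorem}[\citealp{DBV17}]\label{thm:main}
Let $\dep$ monotonically order $\D$ in $\OO$. Then some terminal natural induction respects $\dep$, and there is a structure $\M$ with the following properties.
\begin{enumerate}
\item[(1)] Every safe-terminal natural induction has limit $\M$.
\item[(2)] For every relation $\dep'$ that monotonically orders $\D$ in $\OO$, every terminal natural induction that respects $\dep'$ is safe-terminal and has limit $\M$.
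\end{enumerate}
\end{theorem}

The common limit in (1) is called the \emph{safely defined structure} of $\D$ in $\OO$. Part (2) gives both confluence and independence of the induction order.

\begin{proof}
Start from $\I_0=\emptyset$ and take unions at limit ordinals. If $\I_\alpha$ is not saturated, obtain $\I_{\alpha+1}$ by adding the $\prec$-minimal elements of $\{A\notin\I_\alpha\mid\I_\alpha\vdash A\}$. These exist by well-foundedness, and by minimality the step respects $\dep$. Since $\At$ is a set, the sequence cannot grow forever. This gives a terminal natural induction $\NI=\seq{\I_\alpha}_{\alpha\le\beta}$ that respects $\dep$. Let $\M=\lim\NI$.

\smallskip
(1) Let $\NI'=\seq{\J_\alpha}_{\alpha\le\gamma}$ be safe-terminal, with limit $\M'$.

\emph{$\NI'$ does not leave $\M$.} Suppose $\M'\not\subseteq\M$. By Lemma~\ref{lem:exit}, $\NI'$ derives some $A\notin\M$ at a stage $j$ with $\J_j\subseteq\M$. The increasing sequence
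\[
\seq{\J_j\cup\I_\alpha}_{\alpha\le\beta}
\]
runs from $\J_j$ to $\M$ and takes unions at limit ordinals. An atom that it adds at stage $\alpha$ is derived by $\NI$ at stage $\alpha$, so it is derivable from $\J_j\cup\I_\alpha$ by Proposition~\ref{prop:interval}. The sequence is therefore a natural induction from $\J_j$. As $A$ is safely derivable from $\J_j$, we get $\M\vdash A$. But $\M$ is saturated and $A\notin\M$, a contradiction.

\emph{$\NI'$ does not stop short of $\M$.} Suppose $\M\not\subseteq\M'$. By Lemma~\ref{lem:exit}, $\NI$ derives some $A\notin\M'$ at a stage $i$ with $\I_i\subseteq\M'$. We have just shown that $\M'\subseteq\M$, so $A$ is safely derivable from $\M'$ by Proposition~\ref{prop:interval}. But $\NI'$ is safe-terminal and $A\notin\M'$, a contradiction.

\smallskip
(2) A natural induction that respects $\dep'$ is safe, by Proposition~\ref{prop:interval} for $\dep'$ with $\J$ the current stage. If it is terminal, its limit contains all derivable atoms, so it is safe-terminal. By (1), its limit is $\M$.
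\end{proof}

\section{Further properties of the defined structure}\label{sec:other}

\paragraph{Minimality and restarting}
\citet{DBV17} show by separate arguments that the defined structure is a fixpoint of the operator $\I\mapsto\{A\mid\I\vdash A\}$, and a minimal one. Here both facts are by-products, as is the possibility of restarting from any set of correct facts.

\begin{corollary}
Let $\D$ be an iterated inductive definition in $\OO$, with safely defined structure $\M$.
\begin{enumerate}
\item[(a)] $\M\vdash A$ if and only if $A\in\M$.
\item[(b)] If $\J\subsetneq\M$, some atom of $\M\setminus\J$ is safely derivable from $\J$. In particular, $\J$ is not saturated.
\item[(c)] Every safe-terminal natural induction from a subset of $\M$ has limit $\M$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\NI$ be as in the proof of Theorem~\ref{thm:main}. For (a), use that $\M$ is saturated, and Proposition~\ref{prop:interval} with $\J=\M$. For (b), apply Lemma~\ref{lem:exit} to $\NI$ with $S=\J$, and then Proposition~\ref{prop:interval}. For (c), the proof of Theorem~\ref{thm:main}(1) uses nothing about $\J_0$ except that $\J_0\subseteq\M$.
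\end{proof}

\paragraph{Beyond iterated definitions}
Proposition~\ref{prop:interval} uses the induction order in an essential way, since safety alone does not imply its conclusion.

\begin{example}
The following rule set closes Section~7 of \citet{DBV17}:
\[
\{\,Q\rul\neg P,\quad Q\rul P\land Q,\quad P\rul Q,\quad P\rul P\,\}.
\]
The natural induction $\seq{\emptyset,\{Q\},\{P,Q\}}$ is safe and terminal, and it derives $Q$ at stage $0$. The structure $\{P\}$ lies between $\emptyset$ and the limit, yet $Q$ is not derivable from it.
\end{example}

This explains where the saving comes from. A proof that first passes from ``respects the order'' to ``is safe'' loses control of the unreachable structures, and must then show that the structures it needs are reachable.

\section{Conclusion}

In an iterated inductive definition, a derivation made along the induction order is safe in every structure between its stage and the limit. One terminal induction along the order can therefore be compared directly with any safe-terminal induction, by looking at the first atom that either derives outside the limit of the other. This single comparison yields confluence, independence of the induction order, and the identification of the limit with the safely defined structure.

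\end{document}
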